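\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Nash}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rp}{\mathbb R_+}

\title{Spatial structure can keep any symmetric matrix game near Nash equilibrium in most patches most of the time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Selection in a well-mixed population need not lead to Nash equilibrium. It can cycle toward extinction, as in the rock-paper-scissors game, and it can eliminate every strategy used in equilibrium. We show that passive dispersal among patches, a small fraction of which have low mortality, can restore the equilibrium prediction in an approximate form. In the metacommunity model of Schreiber and Killingback, fix the number of strategies, positive lower and upper bounds on payoffs, and a tolerance $\eps$. Then one finite landscape, with doubly stochastic dispersal and two mortality rates, works for every payoff matrix within these bounds. If the game is played in all patches and all strategies are initially present, then in the long run the local populations are at $\eps$-Nash equilibria outside a fraction $\eps$ of patches and times. More generally, a metacommunity with spatially varying positive payoffs can be subdivided so that it stays, in the same average sense, near its uninvadable equilibria. If no missing strategy is neutral at these equilibria, the target cannot be narrowed: the supremum of the long-run averages that subdivisions can guarantee, for any continuous quantity, is its minimum over the uninvadable equilibria. The landscapes are specially designed, their dispersal need not be symmetric, and we give no bound on their size.

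\medskip
\noindent\textbf{Author's Summary.}
Biologists often predict the outcome of selection by finding a state that no rare type can invade. Intransitive competition shows that populations may never come near such a state. We prove, for a standard model of games in patchy environments, that this failure can be repaired approximately by a suitable arrangement of space. Individuals need no memory or foresight, and no mutation is required. A small fraction of long-lived patches and the right pattern of dispersal keep most local populations close to an uninvadable state most of the time. The pattern depends on the number of strategies, the range of payoffs and the accuracy wanted, but not on the game itself.

\medskip
\noindent\textbf{Keywords:} evolutionary game theory, Nash equilibrium, replicator dynamics, metacommunity dynamics, spatial heterogeneity, saturated equilibria

\section*{Introduction}

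Much of evolutionary game theory and community ecology relies on the expectation that selection leads to an equilibrium which no missing type can invade. In a matrix game these states are the symmetric Nash equilibria. In ecological models they are called saturated equilibria \citep{HS98}. The dynamical support for this expectation is incomplete. If a positive solution of the replicator equation converges, its limit is a Nash equilibrium, but solutions need not converge. In rock-paper-scissors games whose costs outweigh their benefits, they spiral out to a heteroclinic cycle \citep{ML75,HS98}. \citet{V14} found a game with seven strategies in which almost every solution loses all the strategies used in the unique Nash equilibrium. Broad impossibility theorems show that failure to converge is not peculiar to the replicator equation (\citealp[Section 8.6]{HS98}; \citealp{HM03,MPPS22}).

Positive results for arbitrary games have come mainly from the theory of learning. Players who search randomly when dissatisfied \citep{FY06}, or who respond to a common calibrated forecast \citep{KF08,FH18}, play an approximate Nash equilibrium most of the time. These procedures are far from birth and death. Closer to selection, \citet{TS25} add auxiliary variables to the replicator equation and locally stabilize any regular, completely mixed equilibrium. Their auxiliary dynamics must be chosen to suit the game. \citet{C26} show that a seed bank turns the neutral equilibrium of zero-sum rock-paper-scissors into a locally stable one.

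Spatial structure is another way in which real populations depart from the replicator equation. \citet{SK13} formulated a model for arbitrary games in patches linked by dispersal. Building on \citet{HS10}, they showed that spatial variation in payoffs can maintain rock, paper and scissors regionally even though no isolated patch maintains them. Their analysis concerns three strategies, and it concerns persistence. For larger games, general persistence criteria require knowledge of the nonequilibrium dynamics of the subcommunities \citep{HS10,HS22}. These criteria also leave open at what frequencies the strategies persist.

Here we ask which long-term outcomes spatial structure can guarantee in an arbitrary game. We subdivide the patches of a metacommunity, leaving its payoffs and the dispersal between the original patches unchanged, and lower the mortality in a small fraction of the subpatches. We show that a suitable subdivision keeps the system near its saturated equilibria, on average over space and time, from every initial state containing all strategies. One subdivision serves all payoffs in a given positive range. Starting from a single patch, this gives a model of selection and passive dispersal that approximates Nash equilibrium globally, in this average sense, for all games of a given size and payoff range. We know of no earlier model of selection with this property. Under a nondegeneracy condition, we also show that no subdivision can rule out any of the saturated equilibria.

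\section*{Model and Methods}

\subsection*{Games in patchy landscapes}

We use the model of \citet{SK13}, with $m$ strategies and $n$ patches. The frequencies in patch $r$ form a vector $x^r=(x^r_1,\dots,x^r_m)$ in the simplex $\Delta$, and $x_i=(x_i^1,\dots,x_i^n)$ lists the frequencies of strategy $i$ across patches. Patch $r$ has payoff matrix $A(r)$ and mortality rate $\mu^r>0$. Payoffs are birth rates. They are positive, and after a common rescaling they lie in an interval $[1,\beta]$. A fraction $d_{sr}$ of the offspring born in patch $s$ arrives in patch $r$, and the stochastic matrix $D=(d_{sr})$ is primitive. Each vacancy is filled by a random arrival. Thus
\begin{equation}\label{model}
\frac{dx_i^r}{dt}=\mu^r\Big(\sum_s M_i(x)_{rs}\,x_i^s-x_i^r\Big),
\qquad
M_i(x)_{rs}=\frac{d_{sr}\,(A(s)x^s)_i}{\sum_{s'}d_{s'r}\;x^{s'}\!\cdot A(s')x^{s'}} .
\end{equation}

Define $G:\Delta^n\to\Delta^n$ by $G(x)_i=M_i(x)x_i$, and let $R_i(x)$ be the spectral radius of $M_i(x)$. The equilibria of \eqref{model} are the fixed points of $G$. At an equilibrium, a strategy is either present in every patch, in which case $R_i=1$, or missing from every patch. The invasion rate of a missing strategy has the sign of $R_i-1$. The equilibrium is \emph{saturated} if $R_i\le1$ for all $i$. The set $\Nash$ of saturated equilibria does not depend on the mortality rates. It is the zero set of the \emph{equilibrium error}
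\begin{equation}\label{chi}
\chi(x)=\|G(x)-x\|^2+\sum_i\max\{R_i(x)-1,\,0\}^2 ,
\end{equation}
where the norm is Euclidean. When $n=1$ we have $R_i(x)=(Ax)_i/(x\cdot Ax)$, and $\Nash$ is the set of symmetric Nash equilibria of $A$.

\subsection*{Subdivided landscapes}

A \emph{subdivision} splits each patch $r$ into $N$ subpatches $(r,1),\dots,(r,N)$, all with payoff matrix $A(r)$. It is specified by a primitive, doubly stochastic $N\times N$ matrix $W$ and a positive mortality rate for each subpatch. A fraction $d_{sr}W_{jj'}$ of the offspring born in $(s,j)$ arrives in $(r,j')$. The result is again a model of the form \eqref{model}, with $nN$ patches. Dispersal between the original patches is unchanged, and all subpatches of a patch have the same total of incoming dispersal fractions.

We call $(1,j),\dots,(n,j)$ the $j$-th \emph{layer} and write $x^{[j]}\in\Delta^n$ for its state. For a function $f$ on $\Delta^n$, let
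\[
\langle f\rangle_t=\frac1N\sum_{j=1}^N f\big(x^{[j]}(t)\big).
\]
A solution is \emph{positive} if every strategy is initially present in at least one subpatch.

\subsection*{Analytical methods}

Our subdivisions contain long-lived layers, which we call \emph{reservoirs}. While the reservoirs change slowly, each other layer averages the offspring of the layers upstream from it and applies one round of selection. The landscape therefore carries out a mean value iteration in the sense of \citet{M53}, anchored at the reservoir state as in \citet{H67}. Appendices A and B show that the weights of such an iteration can be chosen to work for a whole compact family of smooth maps. Appendix C turns these weights into a subdivision. Appendix D analyzes the differential equations and proves the three theorems below.

\section*{Results}

\subsection*{Local dynamics}

For an isolated patch, \eqref{model} is the replicator equation up to a change of time scale, and so it has all the failures described in the Introduction. Subdivision alone does not remove them. If every subpatch keeps the mortality of its patch, then layers that start out identical stay identical and follow the original dynamics. Some variation in mortality between layers is therefore needed for any conclusion that covers all games and all positive solutions.

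\subsection*{Metacommunity dynamics}

Our main result is that such variation, confined to a small part of the landscape, is also enough.

\begin{theorem}\label{main}
Fix $m$, $n$, $\beta$, the dispersal matrix $D$ and the mortality rates $\mu^r$. For every $\delta\in(0,1/2)$ there is a subdivision with the following properties.
\begin{enumerate}
\item[(i)] A fraction less than $2\delta$ of the layers have a common small mortality rate $\nu$. All other subpatches keep the mortality rate of their patch.
\item[(ii)] For all payoff matrices $A(1),\dots,A(n)$ with entries in $[1,\beta]$, every positive solution satisfies
\begin{equation}\label{bound}
\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\langle\chi\rangle_t\,dt\le K\delta ,
\end{equation}
where $K$ depends only on $m$, $n$ and $\beta$.
\end{enumerate}
The bound \eqref{bound} persists under sufficiently small changes in the dispersal fractions, mortality rates and payoffs of the individual subpatches.
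\end{theorem}

The theorem makes no assumption on the equilibria. They may be unstable, non-isolated, or on the boundary of the state space.

Take $n=1$, so that every subpatch plays the same game $A$ and there are only two mortality rates. If $\chi(x)\le(\eps/\beta)^2$, then $x$ is an \emph{$\eps$-Nash equilibrium}, meaning that $(Ax)_i\le x\cdot Ax+\eps$ for all $i$. By Markov's inequality, the long-run fraction of subpatches and times at which this fails is at most $K\beta^2\delta/\eps^2$. For small $\delta$ this fraction is less than $\eps$, simultaneously for all games with $m$ strategies and payoffs in $[1,\beta]$.

For fixed payoffs, compactness shows that states with small error are close to $\Nash$. Different layers may be close to different equilibria. If $\Nash$ is a single point and $\delta$ is small, the regional frequencies are close to that point most of the time. Consider, for example, the game of \citet{V14}, with a constant added to make the payoffs positive. A well-mixed population almost always loses the three equilibrium strategies. In the subdivided landscape, their combined long-run mean frequency is as close to one as we wish, along every positive solution.

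\subsection*{What a landscape can guarantee}

Let $f$ be a continuous function on $\Delta^n$, such as the mean payoff, the frequency of cooperators, or an index of diversity. The level of $f$ that a subdivision \emph{guarantees} is
\[
\underline f=\inf_{\text{positive solutions}}\ \liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\langle f\rangle_t\,dt .
\]
The supremum of these guarantees is determined by equilibria alone.

\begin{theorem}\label{value}
Fix a metacommunity \eqref{model}. Assume that at each saturated equilibrium every missing strategy has $R_i<1$. Then for every continuous $f$,
\begin{equation}\label{minimax}
\sup_{\text{\rm subdivisions}}\underline f=\min_{x\in\Nash}f(x).
\end{equation}
The inequality $\ge$ holds without the assumption.
\end{theorem}

For $n=1$ the assumption says that all symmetric Nash equilibria are quasi-strict, as they are for generic payoffs. Under the assumption, take $f$ to be the regional frequency of one strategy. Then some subdivision guarantees this strategy a positive long-run mean frequency if and only if it is present at every saturated equilibrium. Applying \eqref{minimax} to $-f$ shows that subdivisions can force its mean frequency arbitrarily low if and only if it is missing from every saturated equilibrium.

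\subsection*{Metacommunity coexistence}

Theorem~\ref{main} averages over time, which allows for episodes during which a very rare strategy is recovering. When every boundary equilibrium can be invaded, such episodes eventually stop.

\begin{theorem}\label{always}
Fix payoffs in $[1,\beta]$ for which all strategies are present at every saturated equilibrium. There are constants $\delta_0>0$ and $K_0$, depending on the metacommunity, such that for $\delta<\delta_0$ every positive solution of the subdivision constructed for Theorem~\ref{main} satisfies
\[
\limsup_{t\to\infty}\,\langle\chi\rangle_t\le K_0\delta .
\]
Moreover, this subdivision is permanent: all frequencies in all subpatches eventually exceed a positive constant that is independent of the positive solution.
\end{theorem}

This applies to every rock-paper-scissors metacommunity of \citet{SK13}. At a boundary equilibrium, some strategy is present while the strategy that it beats is missing. Say that rock is present and scissors is missing. Paper then earns more than rock in every patch, so $R_{\rm paper}>R_{\rm rock}=1$ and the equilibrium is not saturated. Hence, even at dispersal rates for which the original metacommunity is extinction prone, a subdivision keeps most layers near a coexistence equilibrium at all late times.

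\section*{Discussion}

An equilibrium analysis of \eqref{model} uses only payoffs and dispersal. It ignores mortality rates, and it ignores cycles and other nonequilibrium dynamics. Theorem~\ref{value} gives this analysis an exact dynamical meaning. Apart from degenerate cases, every saturated equilibrium is a possible outcome in every subdivision, while suitable subdivisions make all states away from these equilibria rare in space and time.

The reservoirs recall the storage effect of \citet{CW81} and the seed banks of \citet{C26}, since they limit how fast a strategy can decline. The other layers add a second effect. At each late time, either most layers are close to a saturated equilibrium, or some strategy returns to the reservoirs at many times its current frequency there. In the second case this strategy grows much faster than any strategy can decline. Frequencies are bounded, so the second case can occupy only a small fraction of the time.

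There is no conflict with the impossibility theorems cited in the Introduction. They concern convergence of dynamics whose state is a single mixed strategy or strategy profile. A landscape has a much larger state, and our conclusion allows exceptional patches and times. For the same reason there is no conflict with the theorem of \citet{TS25} that no one higher-order rule locally stabilizes the exact equilibria of all games. Our conclusion has the form obtained by \citet{KF08} and \citet{FH18}. Their procedures compute forecasts by solving fixed point problems. Here the corresponding work is done by selection and passive dispersal.

The main limitation is that we prove existence only. We have no bound on the number of layers or on the contrast in mortality, and we do not claim that natural landscapes have the required form. The model is also deterministic, so it lets strategies recover from frequencies at which a finite population would lose them. It remains to be seen how many layers are needed, whether $W$ can be taken symmetric, and whether exceptional times can be removed when there are saturated equilibria on the boundary.

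\section*{Appendix A: Two lemmas on averaging}

We write $\spr$ for the spectral radius. Given a self-map $h$ of a convex set $C$, a \emph{formula in $h$} is a self-map of $C$ built from $h$, the identity and constant maps by finitely many compositions and convex combinations. The first lemma shows that instability lets formulas reverse and magnify small displacements. Its first step is a version of the existence of stable fixed points for order-preserving maps \citep{DH91}.

\begin{lemma}\label{amp}
Let $C$ be a compact convex set with nonempty interior in a Euclidean space $V\ne\{0\}$, and let $h:C\to C$ be $C^1$. Assume that the maps $Dh(z)$, $z\in C$, have no common invariant subspace other than $\{0\}$ and $V$, and that $\spr Dh(y)>1$ at every fixed point $y$. Then there are $c\in C$ and a formula $\psi$ in $h$ with $\psi(c)=c$ and $D\psi(c)=-36I$.
\end{lemma}

\begin{proof}
Replace $h$ by $(1-\eps)h+\eps c_0$, where $c_0$ is an interior point. For small $\eps>0$ the hypotheses still hold, because the new fixed points are close to old ones. We may therefore assume that $h(C)\subset\operatorname{int}C$.

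\emph{Step 1: the derivatives preserve no closed pointed convex cone $\Lambda$ with nonempty interior.} Suppose they do. Choose a fixed point $y$ that maximizes a linear functional which is positive on $\Lambda\setminus\{0\}$. Then $y$ is the only fixed point in $y+\Lambda$. Take $e\in\operatorname{int}\Lambda$. For small $t>0$, the map $h+te$ sends $C\cap(y+\Lambda)$ into itself, so it has a fixed point $y_t$ there. Necessarily $y_t\to y$ as $t\to0$. We have
\[
y_t-y=J_t(y_t-y)+te,
\]
where $J_t$, the mean of $Dh$ on the segment $[y,y_t]$, preserves $\Lambda$. By the Perron--Frobenius theorem for cones \citep[Chapter 1]{BP94}, some nonzero functional $\ell$ is nonnegative on $\Lambda$ and satisfies $\ell J_t=(\spr J_t)\ell$. Then $(1-\spr J_t)\,\ell(y_t-y)=t\ell(e)>0$, so $\spr J_t<1$. Letting $t\to0$ gives $\spr Dh(y)\le1$, a contradiction.

\emph{Step 2: signs can be reversed.} Let $\mathcal P$ be the convex cone generated by $I$ and all finite products of the maps $Dh(z)$, $z\in\operatorname{int}C$. For $v\ne0$, the closure of $\mathcal Pv$ is an invariant cone. Its span and the largest subspace it contains are both invariant. The span is therefore $V$, and by Step 1 so is the largest subspace. A dense convex subset of $V$ is all of $V$, so $\mathcal Pv=V$. In particular, every vector is annihilated by some element of $I+\mathcal P$. This set is closed under products, so an element of minimal rank in it must be zero. Hence $-I\in\mathcal P$, and $\mathcal P$ is an algebra. It acts faithfully and irreducibly on $V$, so it is simple by Wedderburn's theorem.

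\emph{Step 3: all magnitudes occur.} Let $c$ be a fixed point of $h$. Let $\mathcal D\subset\mathcal P$ be the set of derivatives at $c$ of formulas that fix $c$. This set is convex, is closed under products, and contains $0$ and $I$. It is unbounded, since it contains the powers of $Dh(c)$.

For $z\in\operatorname{int}C$ and small $t>0$, the maps $y\mapsto z+t(y-c)$ and $y\mapsto c+t(y-h(z))$ are convex combinations of the identity and a constant in $C$. Applying the first, then $h$, then the second shows that $t^2Dh(z)\in\mathcal D$. Thus $\Rp\mathcal D=\mathcal P$, and $0$ is an interior point of $\mathcal D$ in $\mathcal P$. An unbounded convex set in finite dimensions contains a ray from each interior point. Hence $\{J:\Rp J\subset\mathcal D\}$ is a nonzero convex cone. It is closed under left and right multiplication by $\mathcal P$, which contains $-I$, so it is a two-sided ideal. It must equal $\mathcal P$, and therefore $-36I\in\mathcal D$.
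\end{proof}

The second lemma turns approximate magnification into exact magnification. Its proof isolates the error, magnifies it and subtracts it, as in the feed-forward amplifier of \citet{B77}.

\begin{lemma}\label{ball}
Let $\mathcal B$ be a closed convex subset of a Banach space with $0\in\mathcal B$, and let $R>0$. Suppose that for each $v\in36\mathcal B$ with $\|v\|\le2R$ there is $a\in\mathcal B$ with $\|a+v\|\le\|v\|/72$. Then $\mathcal B$ contains every vector of norm at most $R$ in its closed linear span.
\end{lemma}

\begin{proof}
Let $P(\eta,\rho)$ be the following statement: for each $v\in\eta^{-1}\mathcal B$ with $\|v\|\le\rho$, there is $a\in\mathcal B$ with $\|a\|\le\|v\|$ and $\|a+v\|\le\eta\|v\|$. Shrinking $a$ toward $0$ until $\|a\|\le\|v\|$ at most doubles $\|a+v\|$. So the hypothesis gives $P(1/36,2R)$.

Assume $P(\eta,\rho)$ with $\eta\le1/36$, and put $\theta=3\eta$. Let $v_0\in\eta^{-3}\mathcal B$ with $\|v_0\|\le\rho$. Applying $P(\eta,\rho)$ to $\eta^2v_0$, $\eta v_1$ and $v_2$ in turn, and rescaling, gives $v_k\in\eta^{k-3}\mathcal B$ with $\|v_k\|\le\|v_0\|$ and $\|v_k+v_{k-1}\|\le\eta\|v_0\|$ for $k=1,2,3$. Therefore
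\begin{equation}\label{cascade}
v_3\in\mathcal B\quad\text{and}\quad\|v_3+v_0\|\le\theta\|v_0\| .
\end{equation}

Now let $v\in2\eta^{-1}\mathcal B$ with $\|v\|\le\rho/(1+\theta)$, and put $v'=(1+\theta)v\in3\eta^{-1}\mathcal B$. By \eqref{cascade} there is $a\in\mathcal B$ such that $e=a+v'$ has norm at most $\theta\|v'\|$. By convexity $e\in4\eta^{-1}\mathcal B$, so $e/\theta\in\eta^{-3}\mathcal B$. By \eqref{cascade} again there is $b\in\mathcal B$ with $\|b+e/\theta\|\le\theta\|v'\|$. The point $(a+\theta b)/(1+\theta)$ lies in $\mathcal B$, and
\[
\Big\|\frac{a+\theta b}{1+\theta}+v\Big\|=\frac{\|e+\theta b\|}{1+\theta}\le\theta^2\|v\|\le\frac\eta4\|v\| .
\]
After shrinking, we obtain $P(\eta/2,\rho/(1+3\eta))$.

Iterate this implication, noting that $\prod_{k\ge0}(1+2^{-k}/12)<2$. Since $\mathcal B$ is closed, $-v\in\mathcal B$ whenever $v\in\Rp\mathcal B$ and $\|v\|\le R$. Hence $\Rp\mathcal B$ is a linear subspace whose ball of radius $R$ lies in $\mathcal B$. Taking closures completes the proof.
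\end{proof}

\section*{Appendix B: One averaging scheme for a family of maps}

Let $\Omega$ be a compact metric space and $Z$ a compact convex subset of a Euclidean space. For each $\omega\in\Omega$, let $H_\omega$ be $C^1$ on a neighborhood of $Z$, with $H_\omega(Z)\subset Z$. Assume that $H_\omega(z)$ and $DH_\omega(z)$ are continuous on $\Omega\times Z$. For $X:\Omega\to Z$, write $(HX)(\omega)=H_\omega(X(\omega))$.

\begin{proposition}\label{scheme}
Let $\mathcal M$ be a nonempty convex set of continuous maps $\Omega\to Z$ with $H\mathcal M\subset\mathcal M$. Let $\Phi:Z\to\mathbb R$ be continuous, convex, and negative at every fixed point in $Z$ of every $H_\omega$. Then some $X\in\mathcal M$ satisfies $\Phi(X(\omega))<0$ for all $\omega\in\Omega$.
\end{proposition}

Schauder's theorem does not apply, because $\mathcal M$ need not be precompact. We use a minimal invariant set, following \citet{K65}.

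\begin{proof}
Rescale so that $Z$ has diameter at most $1$, and suppose that the conclusion fails.

\emph{Step 1: reduction to a fixed point in $L^2$.} The convex set
\[
\{f\in C(\Omega): f\ge\Phi\circ X\text{ for some }X\in\mathcal M\}
\]
misses the open cone of strictly negative functions. The Hahn--Banach and Riesz theorems give a Borel probability measure $\mathbb P$ with $\int\Phi\circ X\,d\mathbb P\ge0$ for all $X\in\mathcal M$. This inequality extends to the closure $\mathcal K_0$ of $\mathcal M$ in $L^2(\mathbb P)$, which is convex and $H$-invariant. By compactness there is $\eta\in(0,1)$ such that $\Phi(z)<0$ whenever $\|H_\omega(z)-z\|\le\eta$. It is therefore enough to find $Y\in\mathcal K_0$ such that $(1-\eta)H+\eta Y$ has a fixed point $X\in\mathcal K_0$, since then $\Phi\circ X<0$ almost everywhere.

\emph{Step 2: choice of $Y$.} Let $C_0(\omega)$ be the closure of $\{X(\omega):X\in\mathcal M\}$, and let $V_0(\omega)$ be the linear space parallel to its affine hull. Take a uniformly dense sequence $Y_0,Y_1,\dots$ in $\mathcal M$, and set
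\[
Y=Y_0+\sum_{k\ge1}2^{-k}t_k(Y_k-Y_0),
\]
with the $t_k$ independent and uniform on $[0,1]$. For each $\omega$, the law of $Y(\omega)$ is absolutely continuous on the affine hull of $C_0(\omega)$. By Sard's theorem for $C^1$ maps between spaces of equal dimension, $Y(\omega)$ is almost surely not a critical value of the map $z\mapsto(z-(1-\eta)H_\omega(z))/\eta$ from $C_0(\omega)$ to this hull. The exceptional pairs $(t,\omega)$ form the projection of a Borel set, which is measurable for the completed product measure. By Fubini's theorem we can fix $t$ so that almost no $\omega$ is exceptional.

From now on $H$ denotes $(1-\eta)H+\eta Y$. For almost every $\omega$,
\begin{equation}\label{nondeg}
I-DH_\omega(z)\text{ is injective on $V_0(\omega)$ at every fixed point $z\in C_0(\omega)$.}
\end{equation}

\emph{Step 3: a minimal set and its irreducible quotients.} By weak compactness and Zorn's lemma, $\mathcal K_0$ contains a minimal nonempty closed convex $H$-invariant set $\mathcal K$. We show that $\mathcal K$ is a single point, which will finish the proof.

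Choose a countable set $\mathcal S$ of Borel maps $\Omega\to Z$ that represents a dense subset of $\mathcal K$ and is closed under $H$ and under rational convex combinations. Let $C_1(\omega)$ be the closure of $\{X(\omega):X\in\mathcal S\}$. It is convex and $H_\omega$-invariant. Every $X\in\mathcal K$ satisfies $X(\omega)\in C_1(\omega)\subset C_0(\omega)$ almost everywhere. Call a set \emph{null} if it is contained in a set of measure zero. If $\mathcal K$ is not a point, there is a non-null set $\Omega'$ on which \eqref{nondeg} holds, $C_1(\omega)\subset C_0(\omega)$, and $C_1(\omega)$ is not a point.

Fix $\omega\in\Omega'$. The linear space $V_1$ parallel to the affine hull of $C_1(\omega)$ is invariant under all $DH_\omega(z)$, $z\in C_1(\omega)$. Choose a maximal proper subspace $V_2$ of $V_1$ with the same property. Let $V$ be the orthogonal complement of $V_2$ in $V_1$, let $\pi_\omega$ be the orthogonal projection onto $V$, and put $C(\omega)=\pi_\omega C_1(\omega)$. This set has nonempty interior in $V\ne\{0\}$. Integration along segments shows that
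\[
h_\omega(\pi_\omega z)=\pi_\omega H_\omega(z),\qquad z\in C_1(\omega),
\]
defines a self-map of $C(\omega)$. It is $C^1$, with $Dh_\omega(\pi_\omega z)=\pi_\omega DH_\omega(z)|_V$. By the maximality of $V_2$, these derivatives have no nontrivial common invariant subspace. A fixed point $y$ of $h_\omega$ lifts to a fixed point of $H_\omega$, by Brouwer's theorem on its fiber in $C_1(\omega)$. So \eqref{nondeg} implies that $I-Dh_\omega(y)$ is invertible. We will not need $\pi_\omega$ to be measurable in $\omega$.

It suffices to prove the following claim.
\begin{quote}
There are a non-null set $U\subset\Omega'$ and a sequence $X_k\in\mathcal S$ such that, for each $\omega\in U$, the points $\pi_\omega X_k(\omega)$ converge to a fixed point $y(\omega)$ of $h_\omega$.
\end{quote}
Indeed, consider the set of $X\in\mathcal K$ with $\pi_\omega X(\omega)=y(\omega)$ for all $\omega\in U$ outside a null set. It is closed, convex and $H$-invariant. It is nonempty, because weak compactness and Mazur's lemma give convex combinations of tails of $(X_k)$ that converge almost everywhere to an element of $\mathcal K$. By minimality it equals $\mathcal K$. Since $\mathcal S$ is countable and $U$ is non-null, $C(\omega)$ is then a point for some $\omega\in U$, which is a contradiction.

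\emph{Step 4: the stable case.} Suppose that, for a non-null set of $\omega\in\Omega'$, the map $h_\omega$ has a fixed point $y$ with $\spr Dh_\omega(y)\le1$. Since $1$ is not an eigenvalue, $\frac12(I+Dh_\omega(y))$ has spectral radius less than $1$. Thus $y$ attracts a neighborhood in $C(\omega)$ under $\frac12(\mathrm{id}+h_\omega)$. This neighborhood contains $\pi_\omega X_0(\omega)$ for some $X_0\in\mathcal S$. By countability, one $X_0$ works on a non-null set $U$. The sequence $X_{k+1}=\frac12(X_k+HX_k)$ proves the claim.

\emph{Step 5: uniform data in the unstable case.} Otherwise, Lemma~\ref{amp} applies to $h=h_\omega$ on $C=C(\omega)$ for a non-null set of $\omega$. Call the points $\pi_\omega X(\omega)$, $X\in\mathcal S$, \emph{marked}. They are dense in $C$. We assert that there are marked points $c_*$ and $y_0$, a formula $\psi$ with rational weights and marked constants, a rational polynomial $q$, and positive rationals $R\le1$, $L$ and $\eps_0<1$ with the following properties, where $Q=q(Dh(y_0))$ and $\kappa=R/(1+L)$.
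\begin{enumerate}
\item[(a)] $\|\psi(c_*)-c_*\|\le\kappa$, and $\|D\psi(z)+36I\|\le\frac12$ for $z\in C$ with $\|z-c_*\|\le R$.
\item[(b)] $\|Q\|\le L$, and $\|I-(I-(1-\eps)Dh(z))Q\|\le\frac12$ for $0\le\eps\le\eps_0$ and $z\in C$ with $\|z-y_0\|\le4L\eps_0$.
\item[(c)] $\|y_0-(1-\eps_0)h(y_0)-\eps_0c_*\|\le\kappa\eps_0/2$.
\end{enumerate}
To see this, take $c$ and a formula $\psi_0$ from Lemma~\ref{amp}. Choose $R$ so that $\|D\psi_0+36I\|\le\frac14$ within distance $2R$ of $c$. For rational $\eps\in(0,1)$, let $y_\eps$ be a fixed point of $(1-\eps)h+\eps c$. Along some sequence $\eps\to0$, these points converge to a fixed point $y$ of $h$. Put $J=Dh(y)$. Since $(I-J)^{-1}$ is a polynomial in $J$, we can choose $q$ with $\|I-(I-J)q(J)\|<\frac12$, and then $L>\|q(J)\|$. For $\eps_0$ far enough along the sequence, (b) holds for all $y_0\in C$ near $y_{\eps_0}$. Finally, approximate $y_{\eps_0}$, $c$, and the constants and weights of $\psi_0$ closely enough to obtain (a) and (c).

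When marked points are labeled by elements of $\mathcal S$, there are only countably many choices of these data. So one choice works for all $\omega$ in a non-null set $U$.

\emph{Step 6: a fixed point on $U$.} We work in the Banach space of bounded vector-valued functions on $U$, with the supremum norm. Let $\mathcal Q$ be the closure of the set of functions $\omega\mapsto\pi_\omega X(\omega)$, $X\in\mathcal S$. Regard $c_*$ and $y_0$ as elements of $\mathcal Q$, and let $h$, $\psi$ and $Q$ act pointwise. The set $\mathcal Q$ is convex. It is invariant under $h$ and $\psi$, since the maps $h_\omega$ are uniformly Lipschitz.

Let $E$ be the closed linear span of $\mathcal Q-\mathcal Q$. For $X,X'\in\mathcal S$, the quotients $(H(X+t(X'-X))-HX)/t$ converge uniformly to $DH(X)(X'-X)$ as $t\downarrow0$ through rational values. Projecting shows that $Dh(y_0)$ preserves $E$. Hence $Q$ preserves $E$.

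By (a), the map $(36\,\mathrm{id}+\psi)/37$ is a contraction with constant $1/74$ of the ball of radius $R$ about $c_*$ in $\mathcal Q$ into itself. Its fixed point $c\in\mathcal Q$ satisfies $\psi(c)=c$ and $\|c-c_*\|\le\kappa/2$. If $z\in\mathcal Q-c$ and $\|z\|\le R/2$, then $\psi(c+z)-c$ lies in $\mathcal Q-c$ and is within $\|z\|/2$ of $-36z$. Lemma~\ref{ball} therefore gives
\begin{equation}\label{interior}
c+v\in\mathcal Q\qquad\text{for all $v\in E$ with }\|v\|\le R .
\end{equation}

Put $\eps_k=(1-\kappa/4)^k\eps_0$, and define
\[
e_k=y_k-(1-\eps_k)h(y_k)-\eps_kc,\qquad y_{k+1}=y_k-Qe_k .
\]
We show by induction that $y_k\in\mathcal Q$ and $\|e_k\|\le\kappa\eps_k$. For $k=0$ this follows from (c). Assume it holds up to $k$. Then $e_k\in E$ and
\[
y_{k+1}=(1-\eps_k)h(y_k)+\eps_k\big(c+(I-Q)e_k/\eps_k\big).
\]
This lies in $\mathcal Q$ by \eqref{interior}, because $(1+L)\kappa=R$. The steps taken so far have total length at most $L\kappa\sum_j\eps_j=4L\eps_0$. So (b) applies on the segment from $y_k$ to $y_{k+1}$, and gives
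\[
\|y_{k+1}-(1-\eps_k)h(y_{k+1})-\eps_kc\|\le\tfrac12\|e_k\| .
\]
Since $Z$ has diameter at most $1$, replacing $\eps_k$ by $\eps_{k+1}$ adds at most $\kappa\eps_k/4$. Hence $\|e_{k+1}\|\le\frac34\kappa\eps_k\le\kappa\eps_{k+1}$, which completes the induction.

The sequence $y_k$ therefore converges uniformly to a fixed point of $h$ in $\mathcal Q$. By the definition of $\mathcal Q$, this proves the claim of Step 3.
\end{proof}

\section*{Appendix C: Construction of the subdivision}

We apply Proposition~\ref{scheme} to a map that describes one round of reproduction and also keeps three records. These are the multiplication of each strategy, the number of generations since a lineage left the reservoirs, and the equilibrium error met along the way.

\subsection*{The map}

For a nonnegative array, let $|\cdot|$ denote the sum of its entries. Let
\[
\mathcal U=\{u\in\Rp^{m\times n}:1\le|u^r|\le\beta\text{ for all }r\}\supset\Delta^n ,
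\]
and define $\hat u\in\Delta^n$ by $\hat u^r=u^r/|u^r|$. For $u\in\mathcal U$, put
\[
B_i(u)_{rs}=\frac{d_{sr}}{\sum_{s'}d_{s'r}}\,\frac{(A(s)\hat u^s)_i}{|u^s|},\qquad \Gamma(u)_i=B_i(u)u_i .
\]
The matrices $B_i(u)$ are irreducible, with row sums at most $\beta$. We have $\Gamma(u)=\Gamma(\hat u)\in\mathcal U$, and normalizing $\Gamma(u)$ in each patch gives $G(\hat u)$. In a subdivision, the arrivals in layer $j'$ have composition $\hat u$, where $u=\sum_jW_{jj'}\Gamma(x^{[j]})$. Since $R_i\le\beta$, the error $\chi$ is at most $\bar\chi=2n+m\beta^2$. Since Perron roots are simple, $\chi$ is $C^1$ in the state and the payoffs.

Let $\Omega$ be the compact set of triples $\omega=(A,x,\xi)$, where $A$ lists $n$ payoff matrices with entries in $[1,\beta]$, $x\in\Delta^n$, and $\xi_1,\dots,\xi_m$ are probability vectors in $\mathbb R^n$. Later, $x$ will be the mean reservoir state and $\xi_i$ the distribution of strategy $i$ among its patches. Let
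\[
Z=\mathcal U\times[0,\beta/\delta]^{m\times n}\times[0,1/\delta]\times[0,\bar\chi/\delta]\times[0,\bar\chi],
\]
with points $z=(u,w,a,b,c)$. Let $\phi(s)=s/(1+\delta s)$ act entrywise, and define
\begin{align*}
z_*(\omega)&=\big(\Gamma(x),\ (B_i(x)\xi_i)_i,\ 0,\ 0,\ 0\big),\\
F_\omega(z)&=\big(\Gamma(u),\ (\phi(B_i(u)w_i))_i,\ a+1,\ b+\chi(\hat u),\ \chi(\hat u)\big),\\
H_\omega(z)&=(1-\delta)F_\omega(z)+\delta z_*(\omega).
\end{align*}
Then $z_*(\omega)\in Z$ and $H_\omega(Z)\subset Z$, and the smoothness assumptions of Appendix B hold.

\begin{lemma}\label{fixed}
There is a constant $K_1=K_1(m,n,\beta)$ such that every fixed point in $Z$ of every $H_\omega$ satisfies
\begin{equation}\label{target}
\delta a>\tfrac12,\qquad \delta b<K_1\delta(1+|w|),\qquad c<K_1\delta(1+|w|).
\end{equation}
\end{lemma}

\begin{proof}
At a fixed point, $\delta a=1-\delta$ and $\delta b=c=(1-\delta)\chi(\hat u)$. It remains to bound $\chi(\hat u)$. Constants in this proof depend only on $m$, $n$ and $\beta$. From $u=(1-\delta)\Gamma(u)+\delta\Gamma(x)$ we get $\|G(\hat u)-\hat u\|=O(\delta)$ and $|u^r|\le(1+\delta\beta)|\Gamma(u)^r|$.

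Next, $w_i\ge\delta B_i(x)\xi_i$ is nonzero, and $w_i\ge(1-\delta)\phi(B_i(u)w_i)$ gives
\[
B_i(u)w_i\le\frac{1+\delta\beta|w|}{1-\delta}\,w_i .
\]
Multiplying by a positive left Perron vector shows that the factor on the right bounds $\spr B_i(u)$. Moreover,
\[
M_i(\hat u)_{rs}=\frac{|u^s|}{|\Gamma(u)^r|}B_i(u)_{rs}\le(1+\delta\beta)\frac{|u^s|}{|u^r|}B_i(u)_{rs},
\]
and the last matrix is similar to $(1+\delta\beta)B_i(u)$. Hence $R_i(\hat u)-1\le O(\delta)(1+|w|)$. Since also $R_i\le\beta$, we obtain $\chi(\hat u)\le O(\delta)(1+|w|)$.
\end{proof}

\subsection*{The weights}

Let $\mathcal M$ be the set of maps $X_0:\Omega\to Z$ that come from a finite system
\begin{equation}\label{recursion}
X_l=p_{0l}\,z_*+\sum_{k=1}^Lp_{kl}\,FX_k,\qquad l=0,1,\dots,L,
\end{equation}
whose weights satisfy
\[
p_{kl}\ge0,\qquad \sum_{k=0}^Lp_{kl}=1,\qquad p_{0l}\ge\delta,\qquad p_{kl}=0\ \text{ if }k\ge l\ge1 .
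\]
The system is evaluated in the order $X_1,\dots,X_L,X_0$. The conditions say exactly that each map is a convex combination of $z_*$ and the images under $H$ of the preceding maps. Thus $\mathcal M$ is nonempty, convex and $H$-invariant.

The inequalities \eqref{target} say that a maximum of three affine functions is negative. By Proposition~\ref{scheme}, there are weights for which $X_0(\omega)$ satisfies \eqref{target} for every $\omega\in\Omega$. Since $\Omega$ is compact, we can make the weights rational by slightly decreasing those with $k\ge1$ and increasing $p_{0l}$ to compensate. Write $X_l=(u_l,w_l,a_l,b_l,c_l)$. From here on, the subscripts of $u$ and $w$ refer to this index $l$.

Define $\sigma_0=1$ and, for $k=L,\dots,1$ in turn,
\begin{equation}\label{flow}
\sigma_k=\sum_{l=0}^Lp_{kl}\sigma_l .
\end{equation}
Because $\sum_kp_{kl}=1$, summation shows that \eqref{flow} also holds for $k=0$. An index with $\sigma_k=0$ has $p_{kl}=0$ whenever $\sigma_l>0$, so we discard all such indices.

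Multiply the $a$ and $b$ coordinates of \eqref{recursion} by $\sigma_l$ and sum over $l$. By \eqref{flow}, the terms $\sigma_ka_k$ and $\sigma_kb_k$ with $k\ge1$ cancel. Together with the $c$ coordinate for $l=0$, this gives
\begin{equation}\label{records}
a_0=\sum_{k\ge1}\sigma_k,\qquad b_0=\sum_{k\ge1}\sigma_k\,\chi(\hat u_k),\qquad c_0=\sum_{k\ge1}p_{k0}\,\chi(\hat u_k).
\end{equation}
Induction gives $a_k+1\le1/\delta$ for $k\ge1$, and therefore
\begin{equation}\label{half}
\sum_{k\ge1}p_{k0}\ge\delta a_0>\tfrac12 .
\end{equation}

\subsection*{The layers}

Choose $N$ so that every $N_k=N\sigma_k/(1+a_0)$ is an integer. Divide the $N$ layers into classes $0,\dots,L$ of sizes $N_0,\dots,N_L$, and set
\[
W_{jj'}=p_{kl}/N_k\qquad\text{for $j$ in class $k$ and $j'$ in class $l$.}
\]
The column sums of $W$ are $\sum_kp_{kl}=1$, and its row sums are $1$ by \eqref{flow}. Class $0$ sends offspring to every class, including itself. Every other class sends offspring to class $0$ or to a class of larger index. Hence $W$ is primitive.

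The layers of class $0$ are the reservoirs, and they receive mortality rate $\nu$. They form a fraction $1/(1+a_0)<2\delta$ of all layers. This gives part (i) of Theorem~\ref{main}.

\section*{Appendix D: Dynamics of the subdivided metacommunity}

\subsection*{Proof of Theorem~\ref{main}}

Fix the weights above, let $0<\nu\le\frac12\min_r\mu^r$, and consider a positive solution. The frequencies of each strategy solve a linear cooperative system. Its coefficients are bounded, and are bounded away from zero on the edges of the strongly connected dispersal graph. The entries of its propagator over one unit of time thus lie between two positive constants. Consequently:
\begin{quote}
($*$) For $t\ge1$, all frequencies are positive, and the ratio of the frequencies of one strategy in any two subpatches is bounded by a constant that does not depend on the payoffs or the solution.
\end{quote}
Below, ``eventually'' means for $t\ge t_0$, where $t_0$ may depend on $\nu$ but not on the payoffs or the solution. Terms $o(1)$ tend to zero as $t\to\infty$ with the same uniformity. Constants in $O(\cdot)$ may depend on the weights, but not on $\nu$, the payoffs or the solution.

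\emph{Step 1: equations for the class means.} Layers in the same class receive the same arrivals, so their differences decay at rate at least $\nu$. Let $x^{(k)}$ be the mean state of class $k$, and let $y^{(k)}\in\Delta^n$ be the composition of its arrivals. Put
\[
x=x^{(0)},\qquad T_i=\sum_rx_i^r,\qquad v_i^{(k)}=\frac{x_i^{(k)}}{T_i},\qquad \xi=v^{(0)},\qquad S_i=\frac1{T_i}\sum_ry_i^{(0),r},
\]
and $S=\sum_iS_i$. Then $\omega(t)=(A,x,\xi)\in\Omega$, and
\begin{equation}\label{totals}
\frac{d}{dt}\ln T_i=\nu(S_i-1).
\end{equation}
Within a class, the payoff to a strategy in a given patch varies by $o(1)$ and is at least $1$. Hence $y_i^{(l),r}/T_i=(1+o(1))g_i^{(l),r}$, where
\begin{equation}\label{ratio}
g_i^{(l),r}=\frac{\sum_kp_{kl}\,\big(B_i(x^{(k)})v_i^{(k)}\big)^r}{\sum_kp_{kl}\,|\Gamma(x^{(k)})^r|} .
\end{equation}
Likewise, $y^{(l)}$ is within $o(1)$ of the normalization of $\sum_kp_{kl}\Gamma(x^{(k)})$. For $l\ge1$ these sums involve only $k<l$, and
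\begin{equation}\label{fast}
\frac{dx_i^{(l),r}}{dt}=\mu^r\big(y_i^{(l),r}-x_i^{(l),r}\big),\qquad
\frac{dv_i^{(l),r}}{dt}=\mu^r\Big(\frac{y_i^{(l),r}}{T_i}-v_i^{(l),r}\Big)-\nu(S_i-1)v_i^{(l),r}.
\end{equation}
For $l=0$ the same equations hold with $\nu$ in place of $\mu^r$.

\emph{Step 2: the other layers track the reservoirs.} The entries of $v^{(0)}$ are at most $1$. For $l\ge1$, the entries of $g^{(l)}$ are at most $\beta$ times the largest entry of $v^{(0)},\dots,v^{(l-1)}$. Using $S_i\ge0$, $\nu\le\mu^r/2$ and ($*$), induction in \eqref{fast} shows that eventually all entries of $v^{(l)}$ are at most $(3\beta)^l$. Thus eventually $S=O(1)$, and $\omega(t)$ moves with speed $O(\nu)$.

Define functions of $\omega$ as follows. Put $\bar x^{(0)}=x$, $\bar v^{(0)}=\xi$, and $\bar x^{(l)}=\hat u_l(\omega)$ for $l\ge1$. Let $\bar g^{(l)}$ be \eqref{ratio} evaluated at the barred quantities, and put $\bar v^{(l)}=\bar g^{(l)}$ for $l=1,\dots,L$ in turn. All these functions are Lipschitz on $\Omega$. We claim that eventually
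\begin{equation}\label{track}
x^{(l)}=\bar x^{(l)}(\omega(t))+O(\nu),\qquad v^{(l)}=\bar v^{(l)}(\omega(t))+O(\nu).
\end{equation}
This is trivial for $l=0$. If it holds for all smaller indices, then by \eqref{fast} each coordinate $e$ of the two differences eventually obeys $de/dt=-\mu^re+O(\nu)$. This proves \eqref{track}.

Since $\phi(s)\le s$, comparison of \eqref{ratio} with \eqref{recursion} gives $\bar g^{(l),r}\ge w_l^r/|u_l^r|$ entrywise, successively for $l=1,\dots,L,0$. Summing the case $l=0$ over patches and strategies, we obtain eventually
\begin{equation}\label{growth}
|w_0(\omega(t))|\le\beta S+O(\nu).
\end{equation}

\emph{Step 3: error forces growth.} By \eqref{track} and \eqref{records}, eventually
\[
\langle\chi\rangle_t=\frac{\chi(x)+b_0}{1+a_0}+O(\nu)\le2\delta\bar\chi+2\delta b_0+O(\nu),
\qquad \sum_{k\ge1}p_{k0}\,\chi(x^{(k)})=c_0+O(\nu).
\]
Now apply \eqref{target} and \eqref{growth}, and fix $\nu$ so small that the $O(\nu)$ terms are at most $\delta$. There is then a constant $K_2=K_2(m,n,\beta)$ such that eventually
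\begin{equation}\label{key}
\langle\chi\rangle_t\le K_2\delta(1+S),\qquad \sum_{k\ge1}p_{k0}\,\chi(x^{(k)})\le K_2\delta(1+S).
\end{equation}
As in the method of average Lyapunov functions \citep{HS98}, consider $\sum_i\ln T_i$. By \eqref{totals} its derivative is $\nu(S-m)$, and it is bounded above by $m\ln n$. Hence
\begin{equation}\label{meanS}
\limsup_{\tau\to\infty}\frac1\tau\int_1^\tau S\,dt\le m .
\end{equation}
Together with \eqref{key}, this proves \eqref{bound} with constant $(1+m)K_2$.

\emph{Step 4: perturbations.} Property ($*$) holds uniformly for all nearby systems. So for $t\ge1$, the subpatch frequencies and their ratios to the totals $T_i$ lie in a fixed compact set. These variables obey differential equations that depend smoothly on the parameters. For a perturbed system, define $S$ by $\frac{d}{dt}\sum_i\ln T_i=\nu(S-m)$. This is a continuous function of the variables and the parameters.

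For $t\ge t_0+1$, compare the perturbed solution on $[t-t_0,t]$ with the unperturbed solution that has the same state at time $t-t_0$. If the perturbation is small enough, continuous dependence on this interval of fixed length gives $\langle\chi\rangle_t\le2K_2\delta(1+S)$. Inequality \eqref{meanS} is unchanged. Theorem~\ref{main} follows with $K=2(1+m)K_2$. \qed

\subsection*{Proof of Theorem~\ref{value}}

Theorem~\ref{main} shows that $\min\chi=0$, so $\Nash$ is nonempty. Given $\eta>0$, compactness gives a constant $C$ with $f\ge\min_\Nash f-\eta-C\chi$ on $\Delta^n$. The subdivision of Theorem~\ref{main} therefore has $\underline f\ge\min_\Nash f-\eta-CK\delta$. Letting $\delta\to0$ and then $\eta\to0$ proves the inequality $\ge$ in \eqref{minimax}.

For the converse, take any subdivision and any $x^*\in\Nash$. The state with all layers equal to $x^*$ is an equilibrium. It suffices to find a positive solution that converges to it, since then $\underline f\le f(x^*)$. If no strategy is missing, the constant solution will do.

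Otherwise, the linearized equations for a missing strategy $i$ involve only that strategy. Their matrix is $\diag(\mu)\big(M_i(x^*)\otimes W^T-I\big)$, where $\mu$ lists the mortality rates of the subpatches. This matrix has nonnegative off-diagonal entries. If $v$ is the Perron vector of $M_i(x^*)$, the matrix sends the positive vector $v\otimes\mathbf 1$ to a negative vector, because $R_i<1$. So all its eigenvalues have negative real part.

It follows that projection onto the coordinates of the missing strategies annihilates the center and unstable subspaces of the equilibrium. The projection therefore maps the stable subspace onto the whole space of these coordinates. Consider the local stable manifold in the affine space where the frequencies in each subpatch sum to one. It contains points arbitrarily close to the equilibrium at which all coordinates of the missing strategies are positive. The other coordinates are positive by continuity. Such a point starts the required solution. \qed

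\subsection*{Proof of Theorem~\ref{always}}

By hypothesis, $\chi$ is positive on the boundary of $\Delta^n$. Choose $\alpha\in(0,1)$ such that $\chi(y)\ge\alpha$ whenever some coordinate of $y$ is at most $\alpha$. Then $y_i^r\ge\alpha-\chi(y)$ for all $y\in\Delta^n$ and all $i,r$. By \eqref{half} and \eqref{key}, eventually
\[
T_iS_i=\sum_ry_i^{(0),r}\ge\frac1\beta\sum_{k\ge1}p_{k0}\min_sx_i^{(k),s}\ge\frac1\beta\Big(\frac\alpha2-K_2\delta(1+S)\Big).
\]
Put $\rho=\alpha/(8\beta m)$, $K_0=K_2(1+mn/\rho)$ and $\delta_0=\min\{1/2,\ \alpha/(4K_0)\}$. For $\delta<\delta_0$, eventually
\begin{equation}\label{trap}
S\le mn/\rho\quad\text{implies}\quad T_iS_i\ge2m\rho\ \text{ for all }i .
\end{equation}

By \eqref{meanS}, there are arbitrarily late times at which $S\le2m$. At such a time, \eqref{trap} gives $T_i\ge\rho$ for all $i$. Whenever all $T_i\ge\rho$, the identity $\sum_iT_iS_i=n$ gives $S\le n/\rho$. Then \eqref{trap} shows that $dT_i/dt=\nu(T_iS_i-T_i)$ is positive if $T_i=\rho$. Hence the inequalities $T_i\ge\rho$ and $S\le n/\rho$ hold from some time on. The first inequality in \eqref{key} now gives $\langle\chi\rangle_t\le K_0\delta$ at all later times. Permanence follows from $T_i\ge\rho$ and ($*$). \qed

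\end{document}
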